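# Global Fixed-time Stable Pose Estimation on TSE(3) using Point Clouds and Drifting Velocity Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a fixed-time stable pose estimator (FxTS-PE) for a rigid body that continuously observes three or more known, non-collinear points and carries velocity sensors with an unknown drift. The drift may be arbitrarily large and nowhere differentiable, but a concave modulus of continuity for it must be known. Without measurement noise, the pose and velocity estimates become exact by a prescribed time, from every initial estimate and with no uniform bound on the motion. This strengthens the almost global finite-time result of Hashkavaei, Dongare, Srinivasu and Sanyal, which requires exact velocity measurements. The estimator does not use the noise levels. If the chordal error of the least-squares pose fit is at most 1/2, its worst-case velocity error is within an absolute factor of the smallest possible for a causal estimator that is exact by the same time. For a nonzero modulus, and no velocity noise besides the drift, this factor tends to one along each individual motion as the point cloud noise tends to zero. For bounded, shift-invariant families of drifts, a common modulus is also shown to be necessary for exact and robust estimation. The estimator stores a finite window of continuous-time data and makes one discrete choice per clock period.

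**Keywords:** fixed-time stability, pose estimation, point cloud sensors, sensor drift, worst-case accuracy, Lie groups.

## 1. Introduction

A vehicle that cannot rely on satellite navigation has to infer its pose and velocities from onboard sensors. Depth cameras and lidars locate fixed points relative to the vehicle, while rate gyros and Doppler sensors measure its velocities. Two difficulties arise in combining them. The group SE(3) of poses is not contractible, which rules out global asymptotic stability for continuous time-invariant error dynamics [4]. In addition, velocity sensors drift, and the usual random-walk model of this drift is not even differentiable.

Observers on Lie groups with constant velocity bias are well developed; see [10]. Wang and Tayebi [18] use a hybrid design to obtain global exponential convergence of pose and constant bias estimates, for bounded poses and velocities. Finite-time estimation of attitude and gyro bias is treated in [8]. The closest work on pose is by Hashkavaei, Dongare, Srinivasu and Sanyal [9]. Their main theorem states that, given exact point cloud and velocity measurements, the estimation errors vanish in finite time from almost all initial conditions. The bound on the settling time depends on the initial errors. Their robustness analysis covers noise in the velocities but not in the point cloud.

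A noise-free cloud determines the pose algebraically, so exactness is of interest only together with a guarantee under noise. The best such guarantees come from robust exact differentiation, introduced by Levant [11]. Seeber and Haimovich [15] consider scalar signals with second derivative bounded by $L$ and noise of unknown amplitude $N$. They show that $2\sqrt{2LN}$ is the least worst-case error of an exact differentiator, and they attain it. A version with a filtered output is given in [1], and higher orders are treated in [16]. These results concern scalar signals with a bounded higher derivative.

This work obtains global fixed-time exactness and optimal velocity accuracy together on TSE(3). Assume that the observed points are known and non-collinear, and that the drift has a known concave modulus of continuity $\mu$. The FxTS-PE then has the following features.

1. Without noise, it is stable, and exact by a prescribed time from all initial estimates (Theorem 1). The setting of [9] is the case of zero drift.
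2. For bounded velocities and sufficiently small noise in both sensors, it obeys explicit error bounds, although it uses neither the noise levels nor the velocity bound (Theorem 2).
3. For pose fit errors up to 1/2, its worst-case velocity error is optimal among exact estimators up to an absolute factor (Theorem 3).
4. For $\mu\not\equiv0$ and point cloud noise alone, it attains the optimal small-noise constant along every motion (Theorem 4). This extends the leading-order bound of [15] to rigid body motions and to every nonzero concave modulus.

The design assigns a ball to each explanation of the recent data and selects a point common to all these balls. This resembles the intersection of confidence intervals in adaptive estimation [6]. The existence of a common point rests on the argument by which Grünbaum and Zarantonello [7] and Minty [12] extend Hölder maps into Hilbert space. We prove a version of it that tolerates additive errors, which is needed for velocity noise and for the noncommutativity of SE(3). The accuracy function that appears belongs to the theory of sharp Landau inequalities for a given modulus; see [3]. The lower bounds use the indistinguishability principle of [11, 15]. The pose update combines a fixed-time gain of the kind in [13] with a sample-and-hold decision, as in [17].

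Section 2 fixes notation, and Section 3 gives the measurement models. Section 4 constructs the drift estimate. Section 5 presents the estimator and proves its fixed-time stability. Section 6 treats noise and missing velocity sensors. Section 7 compares the estimator with all other exact estimators, and Section 8 concludes.

## 2. Mathematical Preliminaries

The Euclidean norm is $|\cdot|$, and $B(v,r)$ is the closed ball with center $v$ and radius $r$. For $x\in\mathbb R^3$, $x^\times$ is the cross product matrix, and vex is the inverse of $(\cdot)^\times$. Write $\operatorname{skew}(A)=\frac12(A-A^{\mathsf T})$. A pose $g$ and a twist $\zeta=(\zeta_\Omega,\zeta_\nu)\in\mathbb R^6$ are represented by

$$g=\begin{bmatrix}R&b\\0&1\end{bmatrix}\in\mathrm{SE}(3),\qquad \zeta^\vee=\begin{bmatrix}\zeta_\Omega^\times&\zeta_\nu\\0&0\end{bmatrix}.$$

A unit of length is fixed throughout. It sets the relative weight of rotations and translations.

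For a matrix $X$ whose first three rows are $[P\ \ p]$, with $P\in\mathbb R^{3\times3}$, put $\|X\|^2=\frac12\|P\|_F^2+|p|^2$. For every $S\in\mathbb R^{3\times3}$,

$$\sigma_{\min}(S)|\zeta|\le\big\|S[\zeta_\Omega^\times\ \ \zeta_\nu]\big\|\le\|S\|_{\rm op}|\zeta|.\tag{1}$$

Let $\angle(Q)\in[0,\pi]$ be the principal angle of $Q\in\mathrm{SO}(3)$. Let $\log Q\in\mathbb R^3$ be a rotation vector of $Q$ of that length, with either sign allowed at angle $\pi$. The function $\angle(R'R^{\mathsf T})$ is a bi-invariant metric. The singular values of $R'-R$ are $0$ and, twice, $2\sin\frac12\angle(R'R^{\mathsf T})$. Hence the *chordal distance* $\|g'-g\|$ satisfies

$$\|g'-g\|^2=\|R'-R\|_{\rm op}^2+|b'-b|^2,$$

and (1) gives

$$\|g\zeta^\vee\|=|\zeta|,\qquad\|(g'-g)\zeta^\vee\|\le\|g'-g\|\,|\zeta|.\tag{2}$$

If $\dot Q=Qw^\times$ and $\theta=\angle(Q)$, then $|\dot\theta|\le|w|$ almost everywhere. Where $0<\theta<\pi$, one has $\dot\theta=n^{\mathsf T}w$, with $n$ the unit axis of $Q$.

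We also use Helly's theorem [5]: a family of compact convex sets in $\mathbb R^6$ has a common point if every subfamily of at most seven sets has one.

## 3. Navigation using Point Clouds and Drifting Velocity Sensors

A *motion* is a locally absolutely continuous solution of $\dot g=g\xi^\vee$ on $[0,\infty)$, where $\xi=(\Omega,\nu)$ is the body velocity. Velocities and measurements are taken to be Borel measurable and locally bounded.

### 3.1 Pose Measurement Model

Let $q_1,\dots,q_J$ be known, inertially fixed, non-collinear points with centroid $\bar q$. Their body-frame positions form the cloud $a(g)$, where $a_i(g)=R^{\mathsf T}(q_i-b)$. Clouds carry the root-mean-square norm $|a|^2=J^{-1}\sum_i|a_i|^2$.

The sensor returns a cloud $a^m(t)$. Let $g^m(t)$, with components $R^m$ and $b^m$, be a Borel choice of minimizer of $|a(\cdot)-a^m(t)|$ over SE(3). This is the usual least-squares pose fit [2]. Define

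$$A(g)\zeta=\big(\zeta_\Omega\times a_i(g)+\zeta_\nu\big)_{i=1}^J,\qquad\sigma(g)=\min_{|\zeta|=1}|A(g)\zeta|.$$

Along a motion, $\dot a=-A(g)\xi$. Non-collinearity gives

$$r_0:=\min_{|n|=1}\Big(J^{-1}\sum_i|n\times(q_i-\bar q)|^2\Big)^{1/2}>0.$$

**Lemma 1.** *Let $C(g)=1+(1+|b-\bar q|)/r_0$. Then $\sigma(g)\ge1/C(g)$. If $|a^m-a(g)|\le N$, then $\|g^m-g\|\le2C(g)N$. Moreover, as $N\to0$,*

$$\|g^m-g\|\le N/\sigma(g)+O(N^2),$$

*uniformly for $g$ in compact sets.*

**Proof.** Let $\bar a=R^{\mathsf T}(\bar q-b)$, and define $\bar a'$ in the same way for a second pose $g'$. Separating the centroids gives

$$|a(g')-a(g)|^2\ge r_0^2\|R'-R\|_{\rm op}^2+|\bar a'-\bar a|^2.$$

Since $b'-b=-R'(\bar a'-\bar a)-(R'-R)\bar a$, it follows that $\|g'-g\|\le C(g)|a(g')-a(g)|$. Letting $g'\to g$ bounds $\sigma(g)$. Taking $g'=g^m$ and using $|a(g^m)-a(g)|\le2N$ gives the second claim.

For small $N$ we can therefore write $g^m=g\exp(\zeta^\vee)$ with $|\zeta|=O(N)$. Put $A=A(g)$ and $\tilde a=a^m-a(g)$. The residual

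$$a^m-a(g^m)=\tilde a+A\zeta+O(N^2)$$

is orthogonal to $A(g^m)\zeta=A\zeta+O(N)|\zeta|$. Thus $|A\zeta|^2\le N|A\zeta|+O(N^2)|\zeta|$. Because $|\zeta|\le|A\zeta|/\sigma(g)$, we obtain $|A\zeta|\le N+O(N^2)$, and then $|\zeta|\le N/\sigma(g)+O(N^2)$. Finally, $\|g^m-g\|=|\zeta|+O(N^2)$. ∎

### 3.2 Velocities Measurement Model

The measured velocity is

$$\xi^m=\xi+\beta+\delta,\qquad|\beta(t)-\beta(s)|\le\mu(|t-s|),\tag{3}$$

where $\beta$ is the drift and $\delta$ is noise. The known *modulus* $\mu:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\mu(0)=0$. In particular, it is subadditive. No bound on $|\beta|$ is assumed.

The choice $\mu\equiv0$ describes constant biases. The choice $\mu(\tau)=L\tau^\alpha$ with $0<\alpha<1/2$ covers a Brownian drift on a given bounded time interval, with probability tending to one as $L\to\infty$.

The data are *noise-free* if $a^m=a(g)$ and $\delta=0$. In that case $g^m=g$, but the drift is still present. Noisy data are described by bounds

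$$\|g^m-g\|\le\eta,\qquad|\delta|\le\epsilon,\qquad|\xi|\le V,\tag{4}$$

none of which is known to the estimator. Lemma 1 expresses $\eta$ in terms of the point cloud noise.

## 4. Preliminary Concepts for Drift Estimation on SE(3)

### 4.1 The Accuracy Function

Define

$$M(\tau)=\int_0^\tau\mu(s)\,ds,\qquad\rho(\eta)=\inf_{\tau>0}\frac{2\eta+2M(\tau)}{\tau}.\tag{5}$$

For $\mu(\tau)=L\tau^\alpha$ with $0<\alpha\le1$, minimization gives

$$\rho(\eta)=2L^{1/(1+\alpha)}\big((1+\alpha)\eta/\alpha\big)^{\alpha/(1+\alpha)}.$$

For $\alpha=1$ this is $2\sqrt{2L\eta}$.

**Lemma 2.** *The function $\rho$ is continuous and nondecreasing, with $\rho(0)=0$. Furthermore:*

*(a) $\rho(k\eta)\le\sqrt k\,\rho(\eta)$ for $k\ge1$, and $\rho(\eta_1+\eta_2)^2\le\rho(\eta_1)^2+\rho(\eta_2)^2$.*

*(b) For $\ell>0$, $\ \inf_{0<\tau\le\ell}(2\eta+2M(\tau))/\tau\le\rho(\eta)+2\eta/\ell$.*

*(c) If $\mu\not\equiv0$, then $\rho(1)>0$, and $\rho(\eta)\ge\rho(1)\sqrt\eta$ for $\eta\le1$.*

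**Proof.** As an infimum of increasing affine functions, $\rho$ is concave, nondecreasing and upper semicontinuous. Also $\rho(0)=0$, since $M(\tau)/\tau\le\mu(\tau)$. Continuity follows.

Concavity of $\mu$ gives $M(\sqrt k\,\tau)\le kM(\tau)$. Using the window $\sqrt k\,\tau$ in (5) proves the first part of (a). Hence $\rho(\eta)^2/\eta$ is nonincreasing, which implies the second part.

For (b), note that $M(\tau)/\tau$ is nondecreasing. The quotient in (5) at $\ell$ therefore exceeds its value at any $\tau>\ell$ by at most $2\eta/\ell$.

For (c), a nonzero modulus is positive on $(0,\infty)$, so $\rho(1)\ge\min\{2,2M(1)\}>0$. Now apply (a). ∎

### 4.2 An Intersection Property of Balls

When all $d_i$ vanish, the following lemma is the classical fact behind [7, 12]. The additional terms $d_i$ are accommodated without changing the coefficient of $\rho_i$, which is what preserves the optimal constant later.

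**Lemma 3.** *Let $v_i\in\mathbb R^6$ and $\rho_i,d_i\ge0$ be any indexed family such that*

$$|v_i-v_j|\le\sqrt{\rho_i^2+\rho_j^2}+d_i+d_j\quad\text{for all }i,j.\tag{6}$$

*Then the balls $B(v_i,r_i)$ with $r_i=\rho_i+\sqrt7\,d_i$ have a common point.*

**Proof.** By Helly's theorem, assume there are at most seven balls. Let $x$ minimize $F(x)=\max_i(|x-v_i|^2-r_i^2)$. The optimality condition gives $x=\sum_i\lambda_iv_i$, with convex weights supported on indices that attain the maximum. Therefore

$$F(x)=\tfrac12\sum_{i\ne j}\lambda_i\lambda_j|v_i-v_j|^2-\sum_i\lambda_ir_i^2.$$

Put $p_i=\rho_i+d_i$, $P=\sum_i\lambda_ip_i$ and $D=\sum_i\lambda_id_i$. Square (6), and bound the square root in the cross term by $\rho_i+\rho_j$. This gives

$$|v_i-v_j|^2\le p_i^2+p_j^2+2(p_id_j+p_jd_i-d_id_j).$$

The last bracket is nonnegative, also when $i=j$. Summing, and using $\sum_i\lambda_i^2p_i^2\ge P^2/7$, we get

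$$\tfrac12\sum_{i\ne j}\lambda_i\lambda_j|v_i-v_j|^2\le\sum_i\lambda_ip_i^2-\frac{P^2}7+2PD-D^2\le\sum_i\lambda_ip_i^2+6D^2.$$

Now $D^2\le\sum_i\lambda_id_i^2$ and $p_i^2+6d_i^2=\rho_i^2+2\rho_id_i+7d_i^2\le r_i^2$. Hence $F(x)\le0$. ∎

### 4.3 The Drift Estimate

Fix the desired settling time $T>0$. Put $\Delta=T/3$ and $\Delta_t=\min\{t,\Delta\}$. For $t>0$, $0<\tau\le\Delta_t$ and $v\in\mathbb R^6$, define the residual

$$E_t(\tau,v)=g^m(t)-g^m(t-\tau)-\int_{t-\tau}^tg^m(s)\big(\xi^m(s)-v\big)^\vee ds.$$

Call a triple $(v,\eta,\epsilon)\in\mathbb R^6\times[0,\infty)^2$ *consistent at $t$* if

$$\|E_t(\tau,v)\|\le2\eta+M(\tau)+\epsilon\tau\quad\text{for all rational }\tau\in(0,\Delta_t].\tag{7}$$

Such a triple explains the recent data by a current drift $v$ and two noise levels.

Rotation during the window is accounted for by

$$S_t(\tau)=\int_{t-\tau}^tR^m(s)\,ds,\qquad\kappa_t(\ell)=\sup_{0<\tau\le\ell}\frac{\tau}{\sigma_{\min}(S_t(\tau))}\in[1,\infty].$$

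With the convention $\inf\emptyset=\infty$, set

$$X_t(\eta)=\inf\Big\{\sqrt2\,(\kappa_t(\ell)-1)\rho(\eta)+\frac{8\eta}\ell:\ 0<\ell\le\Delta_t,\ \kappa_t(\ell)\le2\Big\},$$

$$r_t(\eta,\epsilon)=\rho(\eta)+\sqrt7\,\big(2\epsilon+X_t(\eta)\big),$$

$$K_t=\bigcap_{(v,\eta,\epsilon)\text{ consistent at }t}B\big(v,r_t(\eta,\epsilon)\big).\tag{8}$$

A ball of infinite radius is all of $\mathbb R^6$. The set $K_t$ depends only on $\mu$ and the data on $[t-\Delta_t,t]$.

**Lemma 4.** *For every $t>0$, the closed convex set $K_t$ is nonempty. Its point $x_t$ of least norm is measurable in $t$. Suppose that (4) holds on $[t-\Delta_t,t]$, and that $\ell\in(0,\Delta_t]$ satisfies $\eta+V\ell\le1$. Then*

$$|x_t-\beta(t)|+\epsilon+\eta V\le W:=\big(1+4(\eta+V\ell)^2\big)\rho(\eta)+7\epsilon+\frac{28\eta}{\ell}.\tag{9}$$

**Proof.** *Nonemptiness.* Take two consistent triples $(v_i,\eta_i,\epsilon_i)$ of finite radius, with $\eta_1\ge\eta_2$. Let $\zeta=v_1-v_2$. The first three rows of $E_t(\tau,v_1)-E_t(\tau,v_2)$ are $S_t(\tau)[\zeta_\Omega^\times\ \ \zeta_\nu]$. If $\ell\le\Delta_t$ and $\kappa_t(\ell)\le2$, then (1) and (7) give, for rational $\tau\le\ell$,

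$$|v_1-v_2|\le\kappa_t(\ell)\Big(\frac{2(\eta_1+\eta_2)+2M(\tau)}\tau+\epsilon_1+\epsilon_2\Big).$$

The right side is continuous in $\tau$. Taking its infimum and applying Lemma 2(b), then Lemma 2(a), yields

$$|v_1-v_2|\le\rho(\eta_1+\eta_2)+\sqrt2\,(\kappa_t(\ell)-1)\rho(\eta_1)+\frac{8\eta_1}\ell+2\epsilon_1+2\epsilon_2.$$

Take the infimum over $\ell$ and use Lemma 2(a) again. This proves (6) with

$$\rho_i=\rho(\eta_i),\qquad d_i=2\epsilon_i+X_t(\eta_i).$$

Lemma 3 now shows that $K_t\ne\emptyset$.

*Measurability.* Any consistent triple is a limit of rational triples $(v',\eta',\epsilon')$ with $\eta'\ge\eta$ and $\epsilon'\ge\epsilon+|v'-v|$, and these are consistent. Since $r_t$ is upper semicontinuous in $(\eta,\epsilon)$, rational triples suffice in (8).

Rational $\tau$ suffice in $\kappa_t$ by continuity, and rational $\ell$ suffice in $X_t$ because $\kappa_t$ is nondecreasing. Thus the consistency and the radius of a fixed triple are Borel in $t$. Countable intersections of measurable closed-valued maps into $\mathbb R^6$ are measurable, as are the projections of a fixed point onto their values [14, Chapter 14]. So $x_t$ is measurable.

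*Error bound.* Put $\tilde g=g^m-g$. Subtracting the identity $g(t)-g(t-\tau)=\int_{t-\tau}^t g\xi^\vee ds$ gives

$$E_t(\tau,\beta(t))=\tilde g(t)-\tilde g(t-\tau)-\int_{t-\tau}^t\Big[\tilde g(s)\xi(s)^\vee+g^m(s)\big(\beta(s)-\beta(t)+\delta(s)\big)^\vee\Big]ds.\tag{10}$$

By (2)–(4), the triple $(\beta(t),\eta,\epsilon+\eta V)$ is consistent.

Let $\lambda=\eta+V\ell\le1$. For a unit vector $z\in\mathbb R^3$ and $\tau\le\ell$,

$$(R(t)z)^{\mathsf T}S_t(\tau)z=\int_{t-\tau}^t\Big(1-\tfrac12|(R^m(s)-R(t))z|^2\Big)ds\ge\tau\big(1-\tfrac12\lambda^2\big).$$

Consequently

$$\kappa_t(\ell)\le(1-\lambda^2/2)^{-1}\le1+\lambda^2\le2.\tag{11}$$

Since $x_t$ lies in the ball of every consistent triple,

$$|x_t-\beta(t)|\le(1+\sqrt{14}\,\lambda^2)\rho(\eta)+2\sqrt7(\epsilon+\eta V)+8\sqrt7\,\eta/\ell.$$

Inequality (9) follows from $V\le1/\ell$, $2\sqrt7+1<7$ and $10\sqrt7+1<28$. ∎

## 5. Fixed-time Stable Pose Estimation

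Define the strictly increasing gain $c$ and the continuous vector field $f$ on $\mathbb R^3$ by

$$c(x)=\frac{16\pi}\Delta\big(x^{1/2}+x^{3/2}\big)+8\rho(x),\qquad f(z)=c(|z|)\frac z{|z|},\qquad f(0)=0.$$

Since $\int_0^\infty(x^{1/2}+x^{3/2})^{-1}dx=\pi$, we have

$$\int_0^\infty\frac{4\,dx}{c(x/4)}\le\Delta.\tag{12}$$

If $z_0\ne0$ and $|z-z_0|\le|z_0|/2$, then $|z|\ge|z_0|/2$ and the angle between $z$ and $z_0$ is at most $\pi/6$. Hence

$$\frac{z_0^{\mathsf T}f(z)}{|z_0|}\ge\tfrac12c(|z_0|/2).\tag{13}$$

Let $(\hat g(0),\hat\xi(0))\in\mathrm{SE}(3)\times\mathbb R^6$ be arbitrary, and set $\hat\beta(0)=\xi^m(0)-\hat\xi(0)$. The velocity estimate of the FxTS-PE is $\hat\xi=(\hat\Omega,\hat\nu)=\xi^m-\hat\beta$, where

$$\hat\beta(t)=\begin{cases}\text{the projection of }x_t\text{ onto }B\big(\hat\beta(0),\ \mu(t)+\frac t{\Delta-t}\big),&0<t<\Delta,\\[2pt] x_t,&t\ge\Delta.\end{cases}\tag{14}$$

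Let $t_k=k\Delta$ and $Q^m=R^m\hat R^{\mathsf T}$. The pose estimate obeys

$$\dot{\hat R}=\hat R\hat\Omega^\times+u^\times\hat R,\qquad\dot{\hat b}=R^m\hat\nu+f(b^m-\hat b),\tag{15}$$

where, for $t_k\le t<t_{k+1}$,

$$u(t)=\begin{cases}f\big(\operatorname{vex}\operatorname{skew}Q^m(t)\big),&\angle(Q^m(t_k))\le1,\\[2pt] \Delta^{-1}\log Q^m(t_k),&\angle(Q^m(t_k))>1.\end{cases}\tag{16}$$

Solutions are understood in the sense of Carathéodory, and all statements below apply to every solution. The estimate $\hat g$ is a continuous curve in SE(3). The obstruction of [4] does not apply because of the discrete choice in (16).

Write $Q=R\hat R^{\mathsf T}$, $\theta=\angle(Q)$ and $p=b-\hat b$. The error kinematics are

$$\dot Q=Q\big(\hat R(\Omega-\hat\Omega)-u\big)^\times,\qquad\dot p=(R-R^m)\nu+R^m(\nu-\hat\nu)-f(p+b^m-b).\tag{17}$$

Suppose that (4) holds on $[0,H]$, with $\eta+V\ell\le1$ for some $\ell>0$. Then every solution extends over $[0,H]$. Indeed, $\hat\beta$ is measurable, is bounded on $[0,\Delta/2]$ by (14), and is bounded on $[\Delta/2,H]$ by Lemma 4. Carathéodory's theorem therefore gives local solutions. They cannot escape, because SO(3) is compact and (13) and (17) bound $\frac{d}{dt}|p|$ from above whenever $|p|>2\eta$.

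The next lemma describes one clock period.

**Lemma 5.** *Suppose that on $[t_k,t_{k+1}]$,*

$$\|g^m-g\|\le\eta\le\tfrac18,\qquad|\hat\xi-\xi|+\eta|\xi|\le w\le\tfrac1{2\Delta}.$$

*Let $e_*=4\max\{\eta,c^{-1}(4w)\}$. Then $e_*\le1/2$, and the following hold.*

*(a) $|p|\le\max\{|p(t_k)|,e_*\}$ on this interval, and $|p(t_{k+1})|\le e_*$.*

*(b) If $\angle(Q^m(t_k))\le1$, the same two statements hold for $\theta$.*

*(c) In all cases, $\angle(Q^m(t_{k+1}))\le1$.*

**Proof.** Since $c(1/8)>2/\Delta\ge4w$, we have $e_*\le1/2$. Where $|p|>e_*$, equations (13) and (17) give

$$\tfrac d{dt}|p|\le w-\tfrac12c(|p|/2)\le-\tfrac14c(|p|/4).$$

Together with (12), this proves (a).

The angles $\theta$ and $\angle(Q^m)$ differ by at most $2\arcsin(1/16)<0.13$. In case (b), therefore, $\theta(t_k)<1.13<\pi/2$. Let $n$ be the axis of $Q$, and put

$$z_0=\operatorname{vex}\operatorname{skew}Q=n\sin\theta,\qquad z=\operatorname{vex}\operatorname{skew}Q^m.$$

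Then $|z-z_0|\le\|R^m-R\|_F/\sqrt2\le\eta$. Where $e_*<\theta\le\pi/2$, we have $|z_0|\ge\theta/2>2\eta$. So (13) and (17) give

$$\dot\theta\le w-\tfrac12c(\theta/4)\le-\tfrac14c(\theta/4).$$

Thus $\theta$ cannot reach $\pi/2$, and (b) follows from (12).

In case (b), $\theta(t_{k+1})\le1/2$, which gives (c). In the other case, let $R'$ solve $\dot R'=R'\hat\Omega^\times$ with $R'(t_k)=R^m(t_k)$. Since $u$ is constant, (15) has the solution

$$\hat R(t)=\exp\big((t-t_{k+1})u^\times\big)R'(t).$$

Hence $\hat R(t_{k+1})=R'(t_{k+1})$. The angle $\angle(RR'^{\mathsf T})$ starts below $0.13$ and grows at rate at most $w$. Therefore $\theta(t_{k+1})\le0.63$ and $\angle(Q^m(t_{k+1}))\le0.76$. ∎

**Theorem 1.** *Consider any motion, any drift satisfying (3), and noise-free data. For every initial estimate in $\mathrm{SE}(3)\times\mathbb R^6$, the estimator (14)–(16) is defined for all $t\ge0$, its errors are continuous in time, and*

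$$(\hat g(t),\hat\xi(t))=(g(t),\xi(t))\qquad\text{for all }t\ge T.$$

*Zero error is also stable, uniformly over motions and drifts. Precisely, suppose that $\theta(0)\le1$ and $w_0:=|\hat\xi(0)-\xi(0)|\le1/(2\Delta)$. Put $e_0=4c^{-1}(4w_0)$. Then, for all $t\ge0$,*

$$|\hat\xi-\xi|\le w_0,\qquad\theta\le\max\{\theta(0),e_0\},\qquad|p|\le\max\{|p(0)|,e_0\}.$$

**Proof.** On each bounded interval, (4) holds with $\eta=\epsilon=0$ and some finite $V$. Solutions thus exist for all time. Lemma 4, with $\ell$ small enough, gives $x_t=\beta(t)$ for every $t>0$.

By (14), the velocity error $\hat\xi-\xi=\beta-\hat\beta$ vanishes for $t\ge\Delta$. It is continuous, since the radius in (14) increases continuously from $0$ to $\infty$. For $t<\Delta$, its norm is the distance from $\beta(t)$ to the ball in (14). This distance is at most $w_0$, because $|\beta(t)-\hat\beta(0)|\le w_0+\mu(t)$.

Apply Lemma 5 with $\eta=w=0$ on each period with $k\ge1$. Part (a) gives $p=0$ from $t_2$ onward. Part (c) gives $\angle(Q^m(t_k))\le1$ for all $k\ge2$. Part (b) then gives $\theta=0$ from $t_3=T$ onward.

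For stability, apply Lemma 5 from $k=0$, with $\eta=0$ and $w=w_0$. Here $Q^m=Q$, so the hypothesis of part (b) holds initially, and it persists by part (c). Induction on $k$ proves the bounds. ∎

With $\beta=0$, Theorem 1 applies to the data of the main theorem of [9]. It removes the exceptional set of initial conditions and makes the settling time a design parameter.

**Remark 1.** In the observers of [9] and [18], the correction subtracted from $\xi^m$ to estimate $\xi$ is absolutely continuous in time. It cannot equal a nowhere differentiable drift on any interval. Such observers therefore cannot satisfy Theorem 1 for $\mu(\tau)=L\tau^\alpha$ with $L>0$ and $0<\alpha<1$, whatever their gains.

## 6. Robustness and Pose Estimation without Velocity Measurements

### 6.1 Robustness Analysis

**Theorem 2.** *Let (3) and (4) hold on $[0,H]$. Let $\ell\in(0,\Delta]$ satisfy $\eta+V\ell\le1$, and let $W$ be given by (9). Then, for every initial estimate,*

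$$|\hat\xi(t)-\xi(t)|\le W\qquad\text{for }\Delta\le t\le H.$$

*If also $\eta\le1/8$ and $W\Delta\le1/2$, then*

$$\max\{\theta(t),|p(t)|\}\le4\max\{\eta,c^{-1}(4W)\}\qquad\text{for }T\le t\le H.\tag{18}$$

**Proof.** For $t\ge\Delta$, we have $\hat\xi-\xi=\beta-x_t+\delta$. Lemma 4 gives $|\hat\xi-\xi|+\eta V\le W$.

Under the additional assumptions, Lemma 5 applies with $w=W$ on every period after $t_1$. Part (c) gives $\angle(Q^m(t_k))\le1$ for $k\ge2$. Parts (a) and (b) give (18) at $t_3=T$ and preserve it afterwards. The differential inequalities in their proof also preserve it on a final incomplete period. ∎

Two cases of (18) are worth recording. If $\eta=0$, then $W=7\epsilon$, and $c^{-1}(y)\le(y\Delta/16\pi)^2$ bounds the pose errors by $(\epsilon T)^2$.

If instead $\epsilon=0$, fix $\ell$ with $V\ell\le1/4$. For small $\eta$, we then have $4W\le8\rho(\eta)+112\eta/\ell\le c(\eta)$. So the pose errors are at most $4\eta$.

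**Remark 2.** A simpler drift estimate is available at the cost of a factor $\sqrt2$. Suppose that two consistent triples have radii at most $r$. The right side of (6) is convex on the product of the triangles $\{\rho_i,d_i\ge0,\ \rho_i+\sqrt7d_i\le r\}$, and it is at most $\sqrt2\,r$ at the vertices. Hence any consistent triple whose radius is within $\gamma$ of the infimum satisfies $|v-\beta(t)|\le\sqrt2(W+\gamma)$, under the assumptions of Lemma 4. Finding such a triple requires a scalar search over $\eta$. For each $\eta$, minimizing $\epsilon$ subject to (7) is a convex problem in $(v,\epsilon)$.

### 6.2 Estimation without Velocity Measurements

**Proposition 1.** *Suppose that translational velocity is not measured, that $\nu$ has a known modulus $\mu_\nu$, and that the gyro drift has a known modulus $\mu_\Omega$. Then Theorems 1 and 2 hold with $\nu^m=0$ and $\mu=\mu_\Omega+\mu_\nu$. If no velocity is measured and $\xi$ has a known modulus $\mu$, they hold with $\xi^m=0$.*

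**Proof.** In the first case, (3) holds with translational drift $-\nu$. In the second, it holds with $\beta=-\xi$ and $\delta=0$. ∎

In particular, a known bound on $|\dot\xi|$ suffices for global fixed-time estimation of the full state from point clouds alone.

## 7. Comparison with All Exact Estimators

A *causal estimator* is any rule that assigns a velocity estimate at time $t$ to the data $(a^m,\xi^m)$ on $[0,t]$. No restriction is placed on its memory or regularity. It is *exact at $t$* if this estimate equals $\xi(t)$ for all motions, all drifts with modulus $\mu$, and noise-free data.

The lower bounds rest on the following observation. Suppose that noisy data from a motion $g$ coincide on $[0,t]$ with noise-free data from a motion $g'$ and an admissible drift $\beta'$. Then an estimator that is exact at $t$ makes the error $|\xi'(t)-\xi(t)|$.

We use the profile

$$y_\eta(s)=\max\{0,\ \rho(\eta)-2\mu(|t-s|)\}.$$

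By subadditivity of $\mu$, the function $y_\eta/2$ has modulus $\mu$. Its integral satisfies $\int_0^ty_\eta=\rho(\eta)\tau_0-2M(\tau_0)$ for some $\tau_0\in[0,t]$. So (5) gives

$$y_\eta(t)=\rho(\eta),\qquad\int_0^ty_\eta(s)\,ds\le2\eta.\tag{19}$$

### 7.1 Optimality up to an Absolute Factor

**Theorem 3.** *Let $0\le\eta\le1/2$ and $\epsilon,V\ge0$, and put*

$$\Lambda=\max\{\rho(\eta),\ \epsilon,\ \eta V,\ 2\eta/T\}.$$

*Over all motions and data satisfying (3) and (4), every causal estimator that is exact at $T$ has worst-case velocity error at least $\Lambda$ at time $T$. The velocity error of the FxTS-PE is at most $68\Lambda$ for all $t\ge T$.*

**Proof.** For the upper bound, take $\ell=\min\{\Delta,1/(2V)\}$ in Theorem 2. Then

$$W\le5\rho(\eta)+7\epsilon+\max\{84\eta/T,\ 56\eta V\}\le68\Lambda.$$

For the lower bound, set $t=T$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and let $\zeta=(0,\mathbf e_1)$. In each of the following cases, the measured cloud on $[0,T]$ is $a(g')$. In the first three, $\delta=0$.

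(i) Let $g\equiv I$. Let $g'$ start at the translation by $-\eta\mathbf e_1$ and have velocity $\xi'=y_\eta\zeta$. Take $\xi^m=\beta=-\beta'=y_\eta\zeta/2$. By (19), $\|g'-g\|\le\eta$ on $[0,T]$, and the error is $\rho(\eta)$.

(ii) With the same $g$ and $g'(0)$, take $\xi'=(2\eta/T)\zeta$, $\xi^m=\beta=0$ and $\beta'=-\xi'$. The error is $2\eta/T$.

(iii) Let $b=b'=0$, $R(s)=\exp(sV\mathbf e_3^\times)$ and $R'=RU$. Here $U$ is a fixed rotation about $\mathbf e_1$ with $\|U-I\|_{\rm op}=\eta$. Take $\xi^m=0$, so that both drifts are constant. Then $\|g'-g\|=\eta$, and the error is $V|U^{\mathsf T}\mathbf e_3-\mathbf e_3|=\eta V$.

(iv) Let $g\equiv I$ and $\beta=\beta'=0$. Let $\xi^m=\delta=\xi'$ vanish before $T$ and equal $\epsilon\zeta$ from $T$ onward. With $g'(0)=I$, the poses agree on $[0,T]$, and the error is $\epsilon$. (If $\eta>0$, a short ramp can replace the jump.) ∎

Case (iii) is caused by noncommutativity. It shows that the dependence on $V$ cannot be removed, even for constant biases.

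### 7.2 The Sharp Constant along Every Motion

**Theorem 4.** *Let $\mu\not\equiv0$ and $\delta=0$. Fix any motion $g$ and any $t\ge\Delta$. For a causal estimator, let $\mathcal E(N)$ be the supremum of its velocity error at time $t$ along this motion, over all drifts with modulus $\mu$ and all clouds with $|a^m-a(g)|\le N$. Every estimator that is exact at $t$ satisfies*

$$\liminf_{N\to0}\frac{\mathcal E(N)}{\rho\big(N/\sigma(g(t))\big)}\ge1.$$

*For the FxTS-PE, this ratio tends to $1$.*

**Proof.** Write $\sigma=\sigma(g(t))$.

*Lower bound.* Fix $\sigma'>\sigma$ and put $\eta=N/\sigma'$. Choose a unit twist $\zeta$ with $|A(g(t))\zeta|=\sigma$, and set

$$\xi'=\xi+y_\eta\zeta,\qquad\beta=-\beta'=y_\eta\zeta/2.$$

Both motions produce the same velocity reading. Choose $s_0\in[0,t]$ that divides $\int_0^ty_\eta$ into equal halves, and determine $g'$ by $g'(s_0)=g(s_0)$. The difference of clouds $D=a(g')-a(g)$ satisfies

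$$\dot D_i=-\Omega'\times D_i-y_\eta\,(A(g)\zeta)_i,\qquad D(s_0)=0.$$

The first term preserves norms. Therefore

$$|D(s)|\le\Big|\int_{s_0}^sy_\eta(s')\,|A(g(s'))\zeta|\,ds'\Big|.$$

Since $\mu$ is positive on $(0,\infty)$, the support of $y_\eta$ shrinks to $\{t\}$ as $N\to0$. For small $N$, we thus have $|A(g)\zeta|\le\sigma'$ on this support. By (19), $|D|\le\sigma'\eta=N$ on $[0,t]$.

So $a^m=a(g')$ is an allowed measurement, and Lemma 2(a) gives

$$\mathcal E(N)\ge\rho(N/\sigma')\ge\sqrt{\sigma/\sigma'}\,\rho(N/\sigma).$$

Now let $\sigma'\downarrow\sigma$.

*Upper bound.* On $[t-\Delta,t]$, the speed has a finite bound $V$, and $s\mapsto\sigma(g(s))$ is positive and Lipschitz. By Lemma 1, there is a constant $C_1$, independent of the drift and the noise, such that for small $N$ and $0\le\tau\le\Delta$,

$$\|\tilde g(t-\tau)\|\le\eta_N+C_1N\tau,\qquad\eta_N:=N/\sigma+C_1N^2.$$

By (10), the triple $(\beta(t),\eta_N,C_2N)$ is consistent for another such constant $C_2$. Take $\ell=N^{1/4}$. The fit error is $O(N)$ on the whole window, so (11) gives $\kappa_t(\ell)=1+O(N^{1/2})$. Hence

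$$|\hat\xi(t)-\xi(t)|\le r_t(\eta_N,C_2N)\le\big(1+O(N^{1/2})\big)\rho(\eta_N)+O(N^{3/4}).$$

Lemma 2(a) gives $\rho(\eta_N)=(1+O(N))\rho(N/\sigma)$, and Lemma 2(c) gives $N^{3/4}=o(\rho(N/\sigma))$. So the upper limit of the ratio is at most $1$. The FxTS-PE is exact at $t$ by the proof of Theorem 1, so the lower bound applies to it as well. ∎

For drift rate at most $L$, the optimal error is thus asymptotic to $2\sqrt{2LN/\sigma(g(t))}$. A single estimator attains it along all motions, without knowing $N$.

### 7.3 Necessity of a Modulus of Continuity

**Proposition 2.** *Let $\mathcal B$ be a family of Borel functions $\mathbb R\to\mathbb R^6$ that is invariant under time shifts and bounded in norm by $V$. Suppose that a causal estimator has velocity error at most $\psi(\eta)$ at some fixed time $t$ whenever $\beta\in\mathcal B$ and (4) holds with $\epsilon=0$. Suppose also that $\psi$ is nondecreasing and $\psi(\eta)\to0$ as $\eta\to0$. Then all members of $\mathcal B$ share a concave modulus of continuity.*

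**Proof.** Take $\beta\in\mathcal B$ and $h>0$. Let $g$ have velocity $-\beta$, and let $g'(s)=g(s+h)$. With drifts $\beta$ and $\beta(\cdot+h)$ respectively, both motions give $\xi^m=0$. By (2), $\|g'-g\|\le Vh$.

The data $(a(g'),0)$ are noise-free for $g'$ and have fit error at most $Vh$ for $g$. Since $\psi(0)=0$, it follows that

$$|\beta(t+h)-\beta(t)|\le\psi(Vh).$$

Shift invariance gives the same inequality at every time. The function $\min\{2V,\psi(Vh)\}$ is bounded and tends to zero with $h$. Its least concave majorant is therefore a modulus for all of $\mathcal B$. ∎

## 8. Conclusion

For known non-collinear points and a drift with a known concave modulus, the FxTS-PE recovers pose and velocities from noise-free data by a prescribed time, from every initial estimate. For pose fit errors up to 1/2, its worst-case velocity error is within an absolute factor of the best achievable by an exact estimator. For a nonzero modulus and point cloud noise alone, it attains the optimal small-noise constant along every motion. Among bounded, shift-invariant drift families, those with a common modulus are precisely the ones that permit exact estimation with uniformly vanishing sensitivity to noise.

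These guarantees have a computational price. The estimator stores a window of length $T/3$ and solves an optimization problem at each time, whereas the observer of [9] integrates a differential equation on TSE(3). The analysis here is in continuous time. An efficient sampled implementation and its experimental evaluation are left for future work.
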